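# Lower Bounds for Estimating Database Join Sizes by Products of Sketches

Claude

*Autonomous unpublished manuscript*

**Abstract.** The join size algorithms of Ganguly, Kesh and Saha use a number of counters nearly linear in $k$, and their error vanishes when both streams have at most $k$ distinct items. We determine the cost of such accuracy, over large enough domains, when the estimate must be a dot product of two separately computed vectors. Among linear sketches that are roughly correct on single tuples, one Fast-AGMS table is optimal up to a constant factor, for every pair of upper bounds on the ranked frequencies. For nonlinear sketches, exactness with probability $1-\delta$ requires dimension $(1-o(1))k^2/\delta$ as $\delta\to0$, which hashing attains. The latter bound needs polynomially large frequencies for sketches with $k^{O(k)}$ linear pieces, and exponentially large frequencies for unrestricted sketches.

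## 1 Introduction

The standard way to estimate the join size of two data streams is to map each stream to a short vector and take the dot product. This form is convenient. With hash tables, the estimate can be refreshed in constant time per update. The join sizes of many pairs of tables come from one matrix multiplication, and the vectors can be given to any inner product index.

Ganguly, Kesh and Saha [11] give up this form in exchange for accuracy. Their algorithms REDSKETCH and REDSKETCH-A find the $k$ most frequent items, subtract them from the sketches, and treat them separately. The resulting error is controlled by the frequencies that remain. Three of the four components of REDSKETCH-A are still medians of dot products. Only the fourth matches two lists of items against each other.

We ask whether these algorithms can be improved so as to have both the residual error and the product form. In the settings described below, this squares the size of the sketch.

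*Data Stream Model and Notation.* Write $[n]=\{1,\dots,n\}$. Streams $R$ and $S$ over the domain $[N]$ have non-negative frequency vectors $f$ and $g$, with sums $m_R$ and $m_S$. Their join size is $J=\sum_u f_ug_u$. We write $\mathrm{SJ}(R)=\sum_u f_u^2$, and $\mathrm{SJ}^{res}(R,k)$ for the same sum without its $k$ largest terms. A stream is *$k$-sparse* if it has at most $k$ distinct items, that is, if $\mathrm{SJ}^{res}(R,k)=0$. All our hard instances use insertions only.

A *product estimator of dimension $D$* is a random pair of maps $\phi,\psi$ from frequency vectors to $\mathbb R^D$. Its estimate is
$$\hat J=\langle\phi(f),\psi(g)\rangle=\sum_{j=1}^D\phi(f)_j\,\psi(g)_j .$$
The maps may differ, and may share any amount of randomness. The estimator is *linear* if both maps are linear. It is *calibrated* if $\Pr\{\hat J\ge\frac12\}\ge\frac12$ whenever $R$ and $S$ consist of the same single tuple.

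The map $\phi$ has *$q$ pieces* if, for every choice of its randomness and every set of $k$ items, the streams on those items split into at most $q$ parts on each of which $\phi$ agrees with a linear map. The parts may be arbitrary sets, and the dependence on the items is unrestricted. The reduction step of [11] gives maps with $q^{1/k}$ polynomial in the size of the domain and the number of tables (Section 2).

*Previous work.* The product of sketches [4], a single table of Fast-AGMS [6] or Count-Min [7], and feature hashing [23] are calibrated linear product estimators. Skimmed sketches [10], the algorithms of [11] and JoinSketch [22] treat frequent items separately. Coordinated sampling [8] also matches lists of items.

Rusu and Dobra [20] found Fast-AGMS to be much more accurate on skewed data than its variance suggests. Larsen, Pagh and Tětek [15] bound its moments in terms of both $m_Rm_S$ and $\mathrm{SJ}(R)\mathrm{SJ}(S)$. Freksen, Kamma and Larsen [9] determine when feature hashing preserves norms. These results concern one particular sketch. The lower bounds of [4, 18] count bits and apply to all estimators, so they do not separate products from other estimators.

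The dimension of an exact product estimator is a probabilistic rank in the sense of Alman and Williams [1]. The closest techniques that we know are Alon's rank bound for perturbed identity matrices [2] and the work of Hunter, Milojević, Sudakov and Tomon [14] on zero submatrices of non-negative low-rank matrices. Our estimators may have entries of any sign and size.

*Contributions.* We prove three lower bounds, each with a matching upper bound.

1. Fix any upper bounds on the ranked frequencies of $R$ and $S$, and a large enough domain. Among calibrated linear product estimators of dimension $D$, one Fast-AGMS table has the least worst-case expected loss, up to an absolute constant. This holds simultaneously for all losses that are concave in the squared error (Theorem 1 and Corollary 1). The optimal error is governed by the residual self-join of the *Cartesian product* $R\times S$. In effect, a product estimator of dimension $D$ discounts $D$ pairs of items, whereas reduction discounts a whole $k\times k$ block of pairs.

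2. Suppose that, with probability $\frac12$, at least one of $s$ product estimators has error at most $E\ge1$ on $k$-sparse streams. This covers a median or minimum of products, even after rounding. If $k\ge512\ln(4s)$ and $N\ge k^2$, their dimension must be $\Omega(k^2/\log(2s))$ (Theorem 2). The proof uses frequencies up to $E\cdot\mathrm{poly}(k,s,q^{1/k})$ for maps with $q$ pieces, and up to $E\cdot k^{O(k)}$ for unrestricted maps.

3. A single product that is exact on $k$-sparse streams with probability $1-\delta$ needs dimension $(1-o(1))k^2/\delta$ as $\delta\to0$. Thus the birthday bound for hashing is optimal, including its leading constant. For a star join of $r+1$ streams, the optimal dimension over the complex numbers is $(1+o(1))k^{r+1}/\delta$ (Theorem 3). Here the domain has size at least a large multiple of $k^2/\delta$. The frequencies are polynomial in $k$, $1/\delta$ and $q^{1/k}$ for maps with $q$ pieces, and exponential for unrestricted maps.

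For linear sketches, the dimension is the number of counters. For nonlinear sketches, we bound the length of the vectors that are multiplied, which can exceed the memory needed to compute them.

*Organization.* Section 2 recalls the algorithms and inequalities that we use. Section 3 treats linear product estimators, and Section 4 treats nonlinear ones. Section 5 concludes.

## 2 Review

*The Fast-AGMS table* [6]. Let $h:[N]\to[D]$ be pairwise independent. Let the signs $x_u$ be four-wise independent and independent of $h$. Bucket $j$ of the table for $R$ holds $\sum_{h(u)=j}f_ux_u$, and the table for $S$ uses the same $h$ and $x$. The dot product of the two tables has error
$$\hat J-J=\sum_{u\ne v}f_ug_v\,x_ux_v\,\mathbf 1[h(u)=h(v)]. \tag{1}$$
On $k$-sparse streams it is therefore exact with probability at least $1-k^2/D$.

*Reduced sketches* [11]. Both algorithms keep $s$ such tables with $O(k)$ buckets each. The number $s$ comes from a union bound over items, so $s=O(\log(N/\delta))$ suffices. Each frequency is estimated by a median over the tables, as in CountSketch [5]. The estimates of at most $k$ frequent items per stream are then subtracted. The error bounds stated in [11] are
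$$O\Big(\frac{\Gamma}{\sqrt k}\Big)+\frac{J}{4\sqrt k}\qquad\text{and}\qquad O\Big(J^{2/3}\big(\Lambda/\sqrt k\big)^{1/3}\Big), \tag{2}$$
where
$$\Gamma=m_R\sqrt{\mathrm{SJ}^{res}(S,k)}+m_S\sqrt{\mathrm{SJ}^{res}(R,k)},$$
and $\Lambda\le\Gamma$ is the same expression with $\sqrt{\mathrm{SJ}(R)}$ and $\sqrt{\mathrm{SJ}(S)}$ in place of $m_R$ and $m_S$. On $k$-sparse streams, CountSketch recovers all frequencies with probability $1-\delta$, and both algorithms are then exact. Any estimator that is exact on single tuples with probability $\frac12$, or meets the first bound of (2) with that probability, is calibrated.

Suppose that $s$ is odd and that a stream is reduced by its own frequent items, using estimates read at query time. Fix the set of frequent items and, for each of them, the table that supplies its median. The estimates and the reduced tables are then linear in $f$. Hence this map has at most $(Ns+1)^k$ pieces.

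*Inequalities.* The following facts are standard.

**Lemma 1.**

*(i) Every real square matrix $B$ satisfies $(\operatorname{tr}B)^2\le\operatorname{rank}(B)\sum_{u,v}B_{uv}^2$.*

*(ii) If $W\ge0$ is bounded, $\mathsf EW>0$ and $c>0$, then*
$$\mathsf E\,\frac{W}{1+cW}\ge\frac{(\mathsf EW)^2}{\mathsf EW+c\,\mathsf EW^2}.$$

*(iii) Let $Z=\sum_{i,j}c_{ij}\epsilon_i\epsilon'_j$, where the signs are independent and uniform, and let $\sigma^2=\sum c_{ij}^2$. Then $\mathsf E\min(1,Z^2)\ge\sigma^2/(1+9\sigma^2)$.*

*Proof.* For (i), bound $|\operatorname{tr}B|$ by the sum of the singular values and apply the Cauchy–Schwarz inequality. For (ii), apply that inequality to $\sqrt{W/(1+cW)}$ and $\sqrt{W(1+cW)}$.

For (iii), a linear combination $Y$ of independent signs satisfies $\mathsf EY^4\le3(\mathsf EY^2)^2$. With $Y_i=\sum_jc_{ij}\epsilon'_j$, this gives
$$\mathsf EZ^4\le3\,\mathsf E\Big(\sum_iY_i^2\Big)^2\le3\Big(\sum_i\sqrt{\mathsf EY_i^4}\Big)^2\le9\sigma^4 .$$
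Now use $\min(1,Z^2)\ge Z^2/(1+Z^2)$ and (ii). □

We measure entropy and relative entropy $\mathrm{KL}$ in nats. The binary entropy function $\mathsf h$ satisfies $\mathsf h(p)\ge2p(1-p)$. If an event has probability $p_1$ under $\nu_1$ and $p_0$ under $\nu_0$, then data processing gives
$$\mathrm{KL}(\nu_1\|\nu_0)\ge p_1\ln(1/p_0)-\mathsf h(p_1). \tag{3}$$
Finally, $n$ affine functions on $\mathbb R^d$ have at most $\sum_{i\le d}2^i\binom ni\le(2n+1)^d$ sign patterns in $\{-,0,+\}^n$.

## 3 Linear product estimators for join sizes

In this section, frequencies may be integers or reals. Fix positive numbers $a_1\ge\dots\ge a_{n_R}$ and $b_1\ge\dots\ge b_{n_S}$, and extend both sequences by zeros. Let $\mathcal C$ be the class of pairs of streams in which, for every $i$, the $i$th largest frequency is at most $a_i$ in $R$ and at most $b_i$ in $S$. For $\tau>0$, define
$$L_\tau(x)=\min(1,x^2/\tau^2),\qquad T(\tau)=\sum_{i,j}L_\tau(a_ib_j).$$

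The hard distribution on $\mathcal C$ is as follows. Choose distinct items $u_1,\dots,u_{n_R},v_1,\dots,v_{n_S}$ uniformly at random. Using independent fair coins, give $u_i$ frequency $a_i$ or $0$ in $R$, and give $v_j$ frequency $b_j$ or $0$ in $S$. All other frequencies are zero, so $J=0$.

**Theorem 1.** *The following hold for every $\tau>0$.*

*(i) On every pair in $\mathcal C$, a Fast-AGMS table with $D$ buckets satisfies*
$$\mathsf E\,L_\tau(\hat J-J)\le2\min\big(1,T(\tau)/D\big).$$

*(ii) Let $N\ge\max(n_R+n_S,32D)$. Under the hard distribution, every calibrated linear product estimator of dimension $D$ satisfies*
$$\mathsf E\,L_\tau(\hat J-J)\ge2^{-23}\min\big(1,T(\tau)/D\big).$$

The estimator in (ii) may be designed with knowledge of $a$ and $b$. It need not be unbiased or have finite variance. Some condition like calibration is necessary, since the estimator $\hat J=0$ is exact on the hard distribution.

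*Analysis.* A linear product estimator has the form $\hat J=f^{\mathsf T}Mg$, where $M$ is a random matrix of rank at most $D$. Low rank forces $M$ to have mass off the diagonal. However, that mass might lie in a few huge entries, or in a few rows, which a random instance would miss. Lemmas 2 and 3 exclude these two possibilities.

Fix a matrix $M$ of rank at most $D$. Call an item $u$ *proper* if $M_{uu}\ge\frac12$. Put $K(u,v)=\min(1,M_{uv}^2)$ for $u\ne v$, and $K(u,u)=0$.

**Lemma 2.** *Let $U$ be a set of at least $4D$ proper items. The average of $K$ over ordered pairs of distinct items of $U$ exceeds $1/(32D)$.*

*Proof.* Suppose not. By averaging, $U$ has a subset of size $4D$ on which $K$ sums to less than $D/2$. Delete from this subset every item whose row sum within it exceeds $\frac14$. Fewer than $2D$ items are deleted, so $t>2D$ items remain.

In the corresponding principal submatrix of $M$, the squares of the off-diagonal entries of each row sum to at most $\frac14$. Divide each row by its diagonal entry. The resulting matrix has trace $t$, and the squares of its entries sum to at most $2t$. By Lemma 1(i), its rank is at least $t/2>D$, a contradiction. □

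**Lemma 3.** *Suppose that $N\ge32D$ and at least $N/4$ items are proper. Then there is a matrix $K'$ with $0\le K'\le K$ entrywise, whose row and column sums are at most $N/D$, and whose entries sum to at least $2^{-12}N^2/D$.*

*Proof.* Among the matrices that obey the entrywise, row and column constraints, let $K'$ have the largest sum. Call an item saturated if its row sum or its column sum equals $N/D$.

If more than $N/8$ items are saturated, then at least $N/16$ rows, or at least $N/16$ columns, have sum $N/D$. This suffices.

Otherwise, there is a set $U$ of $n\ge N/8\ge4D$ proper unsaturated items. By maximality, $K'=K$ on $U\times U$. By Lemma 2, the entries sum to at least
$$\frac{n(n-1)}{32D}\ge\frac{n^2}{64D}\ge\frac{2^{-12}N^2}{D}.\qquad\square$$

**Lemma 4.** *Let $K'$ be as in Lemma 3. Put $\theta=T(\tau)/D$ and $W=\sum_{i,j}L_\tau(a_ib_j)K'(u_i,v_j)$. Then $\mathsf EW\ge2^{-12}\theta$ and $\mathsf EW^2\le(1+2\theta)\,\mathsf EW$.*

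*Proof.* Each $(u_i,v_j)$ is a uniform pair of distinct items, which gives the first claim.

Each term of $W$ lies in $[0,1]$, so the squares of the terms contribute at most $\mathsf EW$ to $\mathsf EW^2$. For the cross terms, let $(i',j')\ne(i,j)$. If $j'\ne j$, condition on $u_i$, $v_j$ and $u_{i'}$. The item $v_{j'}$ is then uniform over at least $N-3$ items. By the bound on row sums, the conditional mean of $K'(u_{i'},v_{j'})$ is at most $N/(D(N-3))\le2/D$. If $j'=j$, condition on $u_i$ and $v_j$, and use the column sums in the same way. The cross terms therefore contribute at most $2\theta\,\mathsf EW$. □

*Proof (Of Theorem 1).* Part (i) is the usual separation of large and small terms [5, 17], applied to pairs of items. Call a pair $u\ne v$ large if $f_ug_v>\tau$. Each large pair collides with probability $1/D$. Let $c_{uv}=f_ug_v$ for the remaining pairs, and $c_{uv}=0$ for large pairs. If no large pair collides, the error (1) equals the sum over the remaining pairs. The unconditional second moment of that sum is
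$$\frac1D\sum_{u<v}(c_{uv}+c_{vu})^2\le\frac2D\sum_{u\ne v}c_{uv}^2 .$$
Hence $\mathsf E\,L_\tau(\hat J-J)\le\frac2D\sum_{u,v}L_\tau(f_ug_v)\le2T(\tau)/D$. Since $L_\tau\le1$, part (i) follows.

For (ii), calibration says that the expected fraction of proper items is at least $\frac12$. So at least $N/4$ items are proper with probability at least $\frac13$. Fix such a matrix $M$.

Represent the coins of the hard distribution by signs $\epsilon_i$ and $\epsilon'_j$. Let $f^+$ give frequency $a_i$ to the items $u_i$ with $\epsilon_i=1$, and let $f^-$ do so for those with $\epsilon_i=-1$. Define $g^\pm$ likewise. Each of the four pairs $(f^\pm,g^\pm)$ has the hard distribution, and
$$Z=(f^+-f^-)^{\mathsf T}M(g^+-g^-)=\sum_{i,j}a_ib_jM_{u_iv_j}\epsilon_i\epsilon'_j$$
is a signed sum of their four errors. Since $L_\tau(x_1+\dots+x_4)\le4\sum_iL_\tau(x_i)$, we have
$$\mathsf E\,L_\tau(\hat J-J)\ge\tfrac1{16}\,\mathsf E\,L_\tau(Z).$$

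Given the items, the variance of $Z/\tau$ is at least $W$. Lemma 1(iii), Lemma 1(ii) and Lemma 4 now give
$$\mathsf E\,L_\tau(Z)\ge\mathsf E\,\frac{W}{1+9W}\ge\frac{\mathsf EW}{10+18\theta}\ge\frac{2^{-12}}{28}\min(1,\theta).$$
Averaging over $M$ and using $3\cdot16\cdot28<2^{11}$ completes the proof. □

We now express the result through residual self-joins. Let $c_1\ge c_2\ge\cdots$ be the products $a_ib_j$ in decreasing order, and put
$$\bar c=\frac1D\sum_{t\le D}c_t,\qquad\rho=\Big(\frac1D\sum_{t>D}c_t^2\Big)^{1/2}.$$
For streams whose frequencies are exactly $a$ and $b$, we have $\rho^2=\mathrm{SJ}^{res}(R\times S,D)/D$.

**Corollary 1.** *Let $N\ge\max(n_R+n_S,32D)$, and consider calibrated linear product estimators of dimension $D$ on the class $\mathcal C$.*

*(i) Let $\Phi\ge0$ be concave on $[0,\infty)$, with $\Phi(0)=0$. The worst-case value of $\mathsf E\,\Phi((\hat J-J)^2)$ for a Fast-AGMS table is at most $2^{24}$ times that of any such estimator.*

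*(ii) The least worst-case value of $\mathsf E|\hat J-J|$ is $\Theta(\bar c+\rho)$.*

*(iii) Every such estimator has error at least $2^{-12}\rho$, with probability at least $2^{-24}$, on some pair with $J=0$. A Fast-AGMS table with $\lceil4D/\delta\rceil$ buckets has error at most $\rho$, with probability at least $1-\delta$, on every pair.*

*Proof.* By piecewise linear interpolation, $\Phi(x^2)$ is an increasing limit of non-negative combinations of the functions $L_\tau(x)$. The hard distribution does not depend on $\tau$. So (i) follows from Theorem 1 by monotone convergence.

Let $T_0(\tau)=\sum_{t\le D}L_\tau(c_t)$. Then $T_0(\tau)\le D$ and
$$T_0(\tau)\le T(\tau)\le T_0(\tau)+D\rho^2/\tau^2 .$$
Moreover, $T(\tau)\ge D$ for $0<\tau\le\rho$. Indeed, if $c_D\ge\tau$, the first $D$ terms contribute $D$. Otherwise, the later terms contribute $D\rho^2/\tau^2$.

Since $\int_0^\infty L_\tau(x)\,d\tau=2|x|$, these inequalities give
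$$\max(2\bar c,\rho)\le\int_0^\infty\min\big(1,T(\tau)/D\big)\,d\tau\le2(\bar c+\rho).$$
Integrating Theorem 1 over $\tau$ proves (ii).

For (iii) with $\rho>0$, apply Theorem 1 at $\tau=\rho$, where $D\le T(\rho)\le2D$, and use
$$\mathbf 1[|x|>\rho]\le L_\rho(x)\le2^{-24}+\mathbf 1[|x|\ge2^{-12}\rho].$$
If $\rho=0$, then $T\le D$, and we let $\tau\to0$. □

*Two examples.* Let $a=b$ consist of $k$ entries equal to $H\ge1$, followed by $n$ entries equal to $1$. On pairs with $J=0$, the first bound of (2) is $O((kH+n)\sqrt{n/k})$, which is linear in $H$. For $D\le k^2/2$, we have $\rho\ge H^2$. So calibrated linear product estimators of this dimension lose an unbounded factor, even on streams that are not $k$-sparse.

In contrast, let $a_i=b_i=i^{-z}$ for $i\le n$, with $z>\frac12$ fixed. There are $\Theta(x\log x)$ pairs of positive integers with $ij\le x$. Hence $\rho=\Theta((\log D/D)^z)$ for $2\le D\le n/2$. For these frequencies, $\Lambda/\sqrt k=\Theta(k^{-z})$ when $k\le n/2$. One table with $D=\Theta(k\log N)\le n/2$ buckets therefore already has error $O(\Lambda/\sqrt k)$ with constant probability. This is consistent with the observations of [20].

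## 4 Nonlinear product estimators

A nonlinear map can inspect its stream before it chooses a vector. For example, it can place its frequent items without collisions among themselves, and it can recode their frequencies. There is then no single matrix $M$ to analyze. We first give a tool that restores enough linear structure, and then apply it twice. The map $\psi$ is unrestricted throughout this section.

### 4.1 Drawing bundles of streams

Fix the randomness of $\phi$ and fix $k$ distinct items. Identify a stream on these items with its vector of frequencies $w\in[H]^k$. Let $z(w)=(w,\phi(w))$. In Section 4.3, $\phi$ may be complex, and a complex coordinate then counts as two real ones.

If $\phi$ has $q$ pieces, put $d=k$. If $\phi$ is unrestricted, put $q=1$ and $d=2D+k$. In both cases, $[H]^k$ splits into at most $q$ parts, on each of which $z(w)$ stays in a real subspace of dimension at most $d$.

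A *test* is a property of $w$ that is determined by the signs of two real affine functions of $z(w)$. For fixed $g$, the error $\hat J-J$ is linear in $z(w)$. So $|\hat J-J|\le E$ is a test for a real estimator. The vanishing of a complex linear function of $z(w)$ is also a test.

The next lemma produces many linearly independent streams that pass almost the same tests. It is related to the packing lemma for set systems of bounded VC dimension [12]. The proof uses the familiar device of conditioning until little entropy remains, as in [19].

**Lemma 5.** *Let $0<\gamma,\eta<1$, and suppose that*
$$H^{\gamma k}\ge q\,(5d/\eta)^{3d}. \tag{4}$$
*For every finitely supported distribution on tests, there are jointly distributed vectors $w^0,w^1,\dots,w^k$, each uniform on $[H]^k$, with the following properties.*

*(a) For each $i$, an independent random test has different outcomes on $w^0$ and $w^i$ with probability at most $\eta$.*

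*(b) With probability at least $1-\eta$, the vectors $w^1,\dots,w^k$ have rank at least $(1-\gamma)k$.*

*Proof.* Draw $w^0$ uniformly, and draw $n=\lceil(2d/\eta)^2\rceil$ independent tests. Given the tests and the part containing $w^0$, there are at most $(4n+1)^d$ possible sequences of outcomes. By the chain rule, there is an index $l<n$ for which the outcome of test $l+1$ has entropy at most
$$\frac{d\ln(4n+1)}n\le\frac{2d}{\sqrt n}\le\eta,$$
conditionally on the tests, the part, and the first $l$ outcomes.

Classify the vectors of $[H]^k$ by their part and their first $l$ outcomes. Draw $w^1,\dots,w^k$ independently and uniformly from the class of $w^0$. Each is uniform on $[H]^k$, and they are jointly independent of test $l+1$. If a fraction $p$ of the class passes that test, it separates $w^0$ from $w^i$ with probability $2p(1-p)\le\mathsf h(p)$. Taking expectations proves (a).

There are at most $q(4n+1)^d\le q(5d/\eta)^{2d}$ classes. The expected reciprocal of the size of the class of $w^0$ is therefore at most $q(5d/\eta)^{2d}H^{-k}$. A subspace of dimension $e$ contains at most $H^e$ points of $[H]^k$, because it projects injectively onto some $e$ coordinates.

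If the rank in (b) is too small, then some $w^i$ lies in the span of $w^1,\dots,w^{i-1}$, and this span has dimension less than $(1-\gamma)k$. By (4) and $k\le d$, the probability of this is at most
$$k\,H^{(1-\gamma)k}\cdot q(5d/\eta)^{2d}H^{-k}\le k\,(5d/\eta)^{-d}\le\eta.\qquad\square$$

We call the $k$ items together with $w^1,\dots,w^k$ a *bundle*. Its *members* are the $k$ corresponding streams.

### 4.2 A lower bound for medians of products

The next theorem allows the final answer to be chosen from $s$ products by any rule, even one that knows $J$.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $s\ge1$, $k\ge512\ln(4s)$, $N\ge k^2$ and $E\ge1$. Consider $s$ arbitrarily correlated product estimators, each of dimension $D$. Put*
$$H_0=\begin{cases}(ks\,q^{1/k})^C&\text{if each map $\phi$ has $q$ pieces,}\\ k^{Ck}&\text{if the maps are unrestricted.}\end{cases}$$
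*Suppose that on every pair of $k$-sparse streams with integer frequencies at most $EH_0$, with probability at least $\frac12$, one of the $s$ estimates is within $E$ of $J$. Then*
$$D\ge\frac{k^2}{1024\ln(4s)}.$$

This is tight up to the constant. Consider a table with a fully random hash function and $D\ge2k$ buckets. Reveal the buckets of the items that occur only in $R$, then those of the common items, and then the rest. The table is exact if each item of $S$ avoids the buckets of the previously revealed items of $R$. This has probability at least $(1-k/D)^k\ge e^{-2k^2/D}$. So $D=O(k^2/\ln(4s))$ suffices for one of $s$ independent tables to be exact with probability $\frac12$.

*Analysis.* We find many streams $R$ and many streams $S$ such that one estimator is accurate on all pairs of them, and then compare ranks. The method of sampling a common neighbourhood goes back to Alon and Frankl [3]. Our estimate for the number of covered items follows [14].

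Put $\lambda=\ln(4s)$ and $n=\lfloor k/(64\lambda)\rfloor$. Then $n\ge8$ and $n\ge k/(128\lambda)$. Identify part of the domain with $[k]\times[n]$, viewed as $k$ blocks. A vector $y\in[n]^k$ selects the item $(i,y_i)$ from each block $i$. Let $\mathbf 1_y$ be the indicator vector of the selected items.

**Lemma 6.** *For nonempty $Y\subseteq[n]^k$, the vectors $\mathbf 1_y$ with $y\in Y$ span a space of dimension at least $k(|Y|^{1/k}-1)$.*

*Proof.* Let $n_i$ be the largest number of values of $y_i$ that follow a single prefix $(y_1,\dots,y_{i-1})$ in $Y$. Then $|Y|\le\prod_in_i$. Taking differences gives $n_i-1$ vectors of the span that vanish on the blocks before $i$ and are independent on block $i$. These vectors are independent over all $i$. So the dimension is at least $\sum_i(n_i-1)$, and the inequality of arithmetic and geometric means finishes the proof. □

*Proof (Of Theorem 2).* Suppose that $D<k^2/(1024\lambda)$. Let $\gamma=1/64$ and $\eta=1/(8sk)$. Let $H$ be the least positive integer that satisfies (4), and put $G=\lceil2k^5HE\rceil$.

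For maps with $q$ pieces, $H=\lceil q^{64/k}(40sk^2)^{192}\rceil$. For unrestricted maps, $d\le k^2/(256\lambda)$, and so
$$\ln H=O\big((k/\lambda)(\lambda+\ln k)\big)=O(k\ln k).$$
In both cases, $H\le G\le EH_0$ if $C$ is large enough.

Choose $x,y\in[n]^k$ and $w\in[H]^k$ independently and uniformly. Let $R$ have frequencies $w$ on the items selected by $x$, and let $g=G\mathbf 1_y$. By averaging, we can fix one of the estimators, and its randomness, so that $|\hat J-J|\le E$ with probability at least $1/(2s)$.

For each $x$, apply Lemma 5 to the tests $|\hat J-J|\le E$ given by uniform $y$. With $x$ uniform, this defines a random bundle. Call $y$ *good* for a bundle if the bundle has rank at least $(1-\gamma)k$ and all its members pass the test of $y$. For an independent bundle and $y$, this has probability at least
$$\frac1{2s}-(k+1)\eta\ge\frac1{4s}=e^{-\lambda}.$$

Draw $8n$ independent bundles. Let $Y$ be the set of vectors that are good for all of them, and let $U$ be the union of their items. By convexity,
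$$\mathsf E\,|Y|/n^k\ge e^{-8n\lambda}\ge e^{-k/8}.$$
A fixed set of at most $\frac34kn$ items contains the items of a random bundle with probability at most $(3/4)^k$, by the inequality of arithmetic and geometric means. Hence
$$\Pr\{|U|\le\tfrac34kn\}\le2^{kn}(3/4)^{8kn}\le4^{-k}.$$
We can therefore fix bundles for which $|U|>\frac34kn$ and
$$|Y|/n^k\ge e^{-k/8}-4^{-k}\ge e^{-k/4}\ge(3/4)^k .$$

Since $Y$ is nonempty, each bundle spans a subspace of codimension at most $\gamma k$ in the coordinate space of its items. All the members together thus span a space of dimension at least $|U|-8n\gamma k\ge\frac58kn$. By Lemma 6, the vectors $\mathbf 1_y$ with $y\in Y$ span a space of dimension at least $\frac34kn-k$. Both spaces lie in $\mathbb R^{kn}$. So the matrix with entries $\langle f,\mathbf 1_y\rangle$, indexed by members $f$ and by $y\in Y$, has rank
$$\ell\ge\tfrac58kn+\big(\tfrac34kn-k\big)-kn\ge\tfrac14kn\ge\frac{k^2}{512\lambda}>2D.$$

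Let $B$ be a nonsingular $\ell\times\ell$ submatrix. Its entries are integers in $[0,kH]$, and $\ell\le k^2$. Hence $|\det B|\ge1$, and every singular value of $B$ is at most $k^3H$.

The corresponding matrix of estimates, divided by $G$, has rank at most $D$. It differs from $B$ by at most $E/G$ in each entry. So all but $D$ singular values of $B$ are at most $k^2E/G<1/(k^3H)$. It follows that $|\det B|\le(k^3H)^{2D-\ell}<1$, a contradiction. □

### 4.3 The optimal leading constant

We prove the last result for star joins. There are streams $R_1,\dots,R_r$ over $[N]$, with frequency vectors $f^{(1)},\dots,f^{(r)}$, and a stream $S$ over $[N]^r$. For a tuple $v$, put $f_v=\prod_lf^{(l)}_{v_l}$. The join size is $J=\sum_vf_vg_v$. A product estimator has the form
$$\hat J=\sum_{j=1}^D\psi(g)_j\prod_{l=1}^r\phi_l(f^{(l)})_j .$$
We allow complex coordinates, and take dot products without conjugation. The case $r=1$ is the join of two streams.

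**Theorem 3.** *For every $r\ge1$ and $\epsilon>0$, there are $C$ and $\delta_0>0$ with the following property. Let $k\ge1$, $0<\delta\le\delta_0$ and $N\ge Ck^2/\delta$. Let $H$ be an integer with*
$$H\ge\begin{cases}(kq^{1/k}/\delta)^C&\text{if each map $\phi_l$ has $q$ pieces,}\\ (k/\delta)^{Ck^r/\delta}&\text{if the maps are unrestricted.}\end{cases}$$
*Suppose that a product estimator is exact with probability at least $1-\delta$ whenever all streams are $k$-sparse with integer frequencies at most $H$. Then*
$$D\ge(1-\epsilon)\,k^{r+1}/\delta .$$

Dimension $D=\lceil k^{r+1}/\delta\rceil$ is attained by the convolution sketch [13, 17]. Take independent, pairwise independent hash functions $h_l:[N]\to\mathbb Z_D$. Put $h(v)=\sum_lh_l(v_l)$, let $\omega$ be a primitive $D$th root of unity, and set
$$\phi_l(f^{(l)})_j=\sum_uf^{(l)}_u\omega^{jh_l(u)},\qquad\psi(g)_j=\frac1D\sum_vg_v\omega^{-jh(v)} .$$
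Then $\hat J=\sum_{u,v}f_ug_v\mathbf 1[h(u)=h(v)]$. At most $k^{r+1}$ pairs $u\ne v$ have $f_ug_v\ne0$, and each collides with probability $1/D$. For $r=1$, a Fast-AGMS table attains the same bound over the reals.

*Analysis.* We add bundles one at a time and follow the dimension of the span of their sketches. The bundle added after step $t$ contributes nearly $k^re^{-t\delta/k}$ new dimensions in expectation. These contributions sum to about $k^{r+1}/\delta$.

We may assume that $D\le k^{r+1}/\delta$. Let $\gamma>0$ be small in terms of $r$ and $\epsilon$, and let $\delta_0$ be small in terms of $\gamma$. Put
$$n=\Big\lceil\frac k{\gamma\delta}\Big\rceil,\qquad\eta=\frac{\gamma\delta}{2rk^r},\qquad\delta'=(1+4\gamma)\delta .$$
For $C$ large enough, $kn\le N$ and (4) holds. Identify part of the domain with $I=[k]\times[n]$.

We use two distributions on inputs. In both, each $R_l$ independently selects one uniform item from each block, and has uniform frequencies in $[H]^k$. The *support* is the set of $k^r$ tuples $v$ with $f_v\ne0$. The stream $S$ is the set of entries of a vector $y=(y_1,\dots,y_k)$ of tuples, each with frequency one. We write $\psi(y)$ for its sketch.

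- In the *independent distribution*, $y$ is independent of the $R_l$ and has the uniform law $\pi$ on $(I^r)^k$. The test is $\hat J=0$.
- In the *planted distribution*, we also choose a uniform tuple $v$ of the support, and replace a uniformly chosen entry of $y$ by $v$. The test is $\hat J=f_v$.

With probability at least $1-k/n\ge1-\gamma\delta$, no unplanted entry of $y$ lies in the support. So each test fails with probability at most $(1+\gamma)\delta$. By averaging, fix the randomness of the estimator so that the two failure probabilities $\alpha$ and $\beta$, in this order, satisfy
$$\alpha+\gamma\beta\le(1+\gamma)^2\delta . \tag{5}$$

For each $l$ and each choice of the items of $R_l$, apply Lemma 5 with the following random test. Choose one of the two distributions by a fair coin, and draw everything except the frequencies of $R_l$, conditionally on its items. This is a test in the sense of Section 4.1, because $\hat J$ and $f_v$ are linear in $(f^{(l)},\phi_l(f^{(l)}))$.

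Let $P$ consist of independent bundles for $R_1,\dots,R_r$, and let $\mu$ be its law. Choosing one member from each bundle gives the $k^r$ *members* of $P$. For such a member, let $f$ be its vector of products $f_v$, and let $\phi(f)$ be the coordinatewise product of its $r$ sketches. Thus $\hat J=\langle\phi(f),\psi(y)\rangle$.

Write $y\perp P$ if $\hat J=0$ for every member of $P$. Say that $y$ *reads $v$ in $P$* if $\hat J=f_v$ for every member. Define $\chi(P)$ so that the vectors $f$ of the members span a space of dimension $(1-\chi(P))k^r$.

**Lemma 7.** *In the independent distribution, $y\perp P$ with probability at least $1-\delta'$. In the planted distribution, $y$ reads $v$ in $P$ with probability at least $1-\delta'/\gamma$. Also, $\mathsf E_\mu\chi\le2r\gamma$.*

*Proof.* Start from the vectors $w^0$ of the $r$ bundles. Pass to a given member by replacing one stream at a time. At each step the other streams have their original joint distribution, and given the items of the replaced stream, the test is independent of its bundle. So, in either distribution, Lemma 5(a) shows that a step changes the outcome with probability at most $2\eta$.

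All members therefore have the original outcome, except with probability $2rk^r\eta=\gamma\delta$. By (5), we have $\alpha+\gamma\delta\le\delta'$ and $\beta+\gamma\delta\le\delta'/\gamma$. This gives the first two claims.

The span of the members is the tensor product of the spans of the $r$ independent bundles. By Lemma 5(b), each factor has expected dimension at least $(1-2\gamma)k$. This gives the last claim. □

Let $V\subseteq\mathbb C^D$ be a subspace. A tuple $v$ in the support of $P$ is *visible over $V$* if it is read in $P$ by some $y$ with $\psi(y)$ orthogonal to $V$. Let $\nu(V,P)$ be the fraction of the support that is visible.

**Lemma 8.** *Adding the sketches of the members of $P$ to $V$ increases its dimension by at least $k^r(\nu(V,P)-\chi(P))$.*

*Proof.* For each visible tuple $v$, choose a vector $y^v$ that witnesses its visibility. The linear map $\xi\mapsto(\langle\xi,\psi(y^v)\rangle)_v$ vanishes on $V$. It sends $\phi(f)$ to the restriction of $f$ to the visible tuples. These restrictions span a space of dimension at least $k^r\nu(V,P)-k^r\chi(P)$. □

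We choose the successive bundles to be conditionally independent neighbours of one hidden vector $y$, as in the entropy method for Sidorenko's inequality [21]. Let
$$p_y=\mu\{P:y\perp P\},\qquad p=\mathsf E_\pi\,p_y\ge1-\delta'.$$
Draw $y$ with probability $\pi(y)p_y/p$. Given $y$, draw $P_1,P_2,\dots$ independently from $\mu$ conditioned on $y\perp P$. Let $V_t$ be the span of the sketches of all members of $P_1,\dots,P_t$. Then $\psi(y)$ is orthogonal to every $V_t$.

**Lemma 9.** *Let $t\ge1$, and let $P\sim\mu$ be independent of this process. Then*
$$\mathsf E\,\nu(V_t,P)\ge e^{-(1+5\gamma)t\delta/k}-\gamma .$$

*Proof.* Write $\mathcal H=(P_1,\dots,P_t)$. On its support, the law of $(y,\mathcal H)$ has density $p_y^{1-t}/p$ with respect to $\pi\times\mu^t$. Under the law of the hidden vector, Jensen's inequality gives
$$\mathsf E\ln(1/p_y)\le\ln\mathsf E(1/p_y)\le\ln(1/p).$$
By the chain rule,
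$$\mathsf E\,\mathrm{KL}\big(\mathrm{law}(y\mid\mathcal H)\,\|\,\pi\big)\le\mathsf E\ln\frac{p_y^{1-t}}{p}\le t\ln\frac1p. \tag{6}$$

We compare two laws for a triple $(\mathcal H,v,P)$.

- Under $\nu_0$, draw $P\sim\mu$ independently of $\mathcal H$, and draw $v$ uniformly from its support. Then $v$ is uniform on $I^r$ and independent of $\mathcal H$.
- Under $\nu_1$, let $v$ be a uniformly chosen entry of the hidden vector $y$. Draw $P$ from the conditional law given $v$ that it has under $\nu_0$.

These laws differ only in the distribution of $v$ given $\mathcal H$. Relative entropy is convex. It is also superadditive over coordinates when the reference measure is a product, as $\pi$ is. Therefore (6) gives
$$\mathrm{KL}(\nu_1\|\nu_0)\le\frac tk\ln\frac1p .$$

Under $\nu_1$, the triple $(y,v,P)$ has the planted distribution reweighted by $p_y/p\le1/p$. By Lemma 7, $y$ reads $v$ in $P$ with probability at least $1-\beta'$, where
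$$\beta'=\frac{\delta'}{\gamma(1-\delta')}\le\frac12 .$$
Whenever it does, $v$ is visible over $V_t$. Under $\nu_0$, the probability that $v$ is visible over $V_t$ equals $\mathsf E\,\nu(V_t,P)$. So (3) gives
$$\mathsf E\,\nu(V_t,P)\ge\exp\Big(-\frac{(t/k)\ln(1/p)+\mathsf h(\beta')}{1-\beta'}\Big).$$
For $\delta_0$ small enough in terms of $\gamma$, we have
$$\frac{\ln(1/p)}{1-\beta'}\le(1+5\gamma)\delta\qquad\text{and}\qquad\frac{\mathsf h(\beta')}{1-\beta'}\le\gamma .$$
The lemma follows, since $e^{-x-\gamma}\ge e^{-x}-\gamma$ for $x\ge0$. □

*Proof (Of Theorem 3).* Given $y$ and $P_1,\dots,P_t$, the law of $P_{t+1}$ is at total variation distance $1-p_y$ from $\mu$. The mean of this distance is
$$1-\frac{\mathsf E_\pi\,p_y^2}{p}\le1-p\le\gamma .$$
Apply this to the function $\max(0,\nu-\chi)$, which takes values in $[0,1]$. Put $\zeta=(2r+2)\gamma<1$. Lemmas 7, 8 and 9 give, for every $t\ge1$,
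$$\mathsf E[\dim V_{t+1}-\dim V_t]\ge k^r\max\big(0,\;e^{-(1+5\gamma)t\delta/k}-\zeta\big).$$

The increments sum to at most $D$. The maximum on the right is non-increasing in $t$ and at most one. Its sum over $t\ge1$ is therefore at least its integral over $t\ge0$, minus one. Hence
$$D\ge\frac{k^{r+1}}{\delta}\left(\frac{1-\zeta-\zeta\ln(1/\zeta)}{1+5\gamma}-\delta\right).$$
Choosing first $\gamma$ and then $\delta_0$ small enough makes the last factor at least $1-\epsilon$. □

## 5 Conclusions

Reduction achieves residual error with a number of counters nearly linear in $k$. Under the hypotheses of Theorems 1–3, a product of sketches needs quadratic dimension, and plain hashing is essentially the best choice. The list matching step in the algorithms of [11] therefore cannot be replaced by a short dot product.

Two restrictions on the nonlinear results remain. For unrestricted maps, we do not prove a quadratic bound with polynomially bounded frequencies. That is a matrix rigidity question, related to Lovett's conjecture on sparse matrices of low rank [14, 16]. Also, Theorems 2 and 3 do not allow an additional relative error, such as the term $J/(4\sqrt k)$ in (2). Theorem 1 does allow it, because its hard instances have empty joins.
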